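# WHEN IS A ROBUST GEOMETRIC PROGRAM A GEOMETRIC PROGRAM?

Claude

*Autonomous unpublished manuscript*

Consider a posynomial constraint with certain exponents, whose $k$ coefficients range over an ellipsoid $\{\zeta^0+Pu:\ u\in\mathbf R^l,\ \|u\|_2\le1\}$ in the nonnegative orthant. Ben-Tal and Nemirovski showed that its robust counterpart is again a geometric program when $PP^T$ has nonnegative entries. We find the exact condition. Allowing additional variables, the robust counterpart is a geometric program for every choice of exponents if and only if the cone generated by the rows of $P$ contains no plane. In particular, every full-dimensional ellipsoid in the orthant qualifies. Whenever the condition holds, there is an exact representation with $O(kl+l\log^2(2l/\sigma))$ monomials, where $\sigma$ is a geometric condition measure of the rows. Some ellipsoids with $k=l=3$ require $\Omega(\log(1/\sigma))$ monomials.

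*AMS subject classification.* Primary: 90C17, 90C25.
*Key words.* Robust optimization, geometric programming, ellipsoidal uncertainty, extended formulations.

## 1 Introduction

**Geometric programs with uncertain coefficients.** Consider the constraint

$$\sum_{j=1}^k\zeta_j\exp\{\beta_j^Tx\}\le1\qquad\forall\zeta\in\mathcal U=\{\zeta^0+Pu:\ \|u\|_2\le1\}\subset\mathbf R^k_+ .\tag{1}$$

The exponents $\beta_j$ are certain, and $P$ is a $k\times l$ matrix with rows $p_1,\dots,p_k$. The inclusion $\mathcal U\subset\mathbf R^k_+$, assumed throughout, means that $\zeta^0_j\ge\|p_j\|_2$. In terms of $y_j=\exp\{\beta_j^Tx\}$, the constraint says that $y$ belongs to

$$S(\mathcal U)=\{y>0:\ N(y)\le1\},\qquad N(y)=(\zeta^0)^Ty+\|P^Ty\|_2 .$$

A *monomial* is a positive constant times a product of real powers of positive variables. A *GP system* is a finite system of constraints of the forms "sum of monomials $\le1$" and "monomial $=1$". Its *size* is the total number of monomials. It *represents* a set if that set is a coordinate projection of its solution set.

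Our question is: *for which ellipsoids is $S(\mathcal U)$ represented by a GP system, and how large must the system be?* A representation converts (1) into a geometric program for all $\beta_j$. When the $\beta_j$ are the unit vectors, the two tasks coincide.

**Motivation.** Ellipsoidal uncertainty usually moves a problem into a larger class. Linear programs become conic quadratic, and convex quadratically constrained programs become semidefinite. Ben-Tal and Nemirovski (1998, Section 3.5) found an exception: if $Q=PP^T$ is entrywise nonnegative, then $y^TQy$ is a posynomial, and (1) is again a geometric program.

In statistical models $Q$ is proportional to a covariance matrix, so this hypothesis forbids all negative correlations. At first sight it looks indispensable. If $Q_{12}<0$, then $\log(Q_{11}+2Q_{12}e^x+Q_{22}e^{2x})$ is strictly concave for very negative $x$. Hence the inequality $\|P^Ty\|_2\le t$ is not convex in logarithmic variables, and no GP system represents it. A representation of $S(\mathcal U)$ must compensate for this with the convexity of the nominal term, and must do so without any error.

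**Previous work.** The tractability of (1) is not at issue. Chandrasekaran and Shah (2013) give exact formulations of robust geometric programs in a larger class, which combines exponential and conic constraints. Hsiung, Kim and Boyd (2008) and Saab, Burnell and Hoburg (2018) construct approximations for related uncertainty models. For exact reformulation of (1) within geometric programming, we know of no general result beyond the entrywise condition.

The usual GP modeling rules cover sums, products, positive powers, maxima and Perron roots; see Boyd et al. (2007) and Agrawal, Diamond and Boyd (2019). Tan and To (2017), extending work of De Angelis, characterize the forms whose large powers have positive coefficients. Their conditions imply $|q(z)|\le q(|z_1|,\dots,|z_k|)$, which fails for $q(y)=y^TQy$ as soon as $Q$ has a negative entry.

We borrow three ideas. The first is the Bernstein–Handelman representation of positive polynomials. The second is repeated folding, from the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski (2001); here a smoothed folding is part of an exact construction. The third, used for the lower bound, is factorization of slack matrices, due to Yannakakis (1991) and extended by Gouveia, Parrilo and Thomas (2013).

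**Summary of results.** Let $\Lambda$ be the largest linear subspace contained in the convex cone generated by $p_1,\dots,p_k$. Set

$$I=\{j:\ p_j\notin\Lambda\},\qquad \sigma=\operatorname{dist}\big(\Lambda,\ \operatorname{Conv}\{p_j/\|p_j\|_2:\ j\in I\}\big),$$

with $\sigma=1$ if $I$ is empty. Since $\Lambda$ is a face of the cone, $0<\sigma\le1$. We prove the following.

- If $\dim\Lambda\le1$, then $S(\mathcal U)$ has a representation of size $O(kl+l\log^2(2l/\sigma))$ (Theorem 3.1).
- If $\dim\Lambda\ge2$, then it has no representation (Theorem 4.1). An example is three coefficients with a fixed sum, ranging over a disc.
- For every $\sigma\in(0,1)$, some full-dimensional ellipsoid in $\mathbf R^3_+$ with this value of $\sigma$ requires size $\Omega(\log(1/\sigma))$ (Theorem 4.2).

For a full-dimensional ellipsoid we may take $l=k$. Then $\Lambda=\{0\}$ and $\sigma^2\ge\lambda_{\min}/k$, where $\lambda_{\min}$ is the smallest eigenvalue of the correlation matrix $(Q_{ij}/\sqrt{Q_{ii}Q_{jj}})$. The size is therefore $O(k^2+k\log^2(2k/\lambda_{\min}))$. For well-conditioned correlations of arbitrary signs, this is the order $k^2$ already used to write out a dense posynomial $y^TQy$.

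These results concern exact expressibility. The construction uses very small real coefficients, and we claim no numerical advantage for it. The gap between $\log(1/\sigma)$ and its square remains open.

## 2 Geometric programs built from identities

In Sections 2 and 3 we assume that $I\ne\emptyset$, except where stated. We rescale the variables so that $\|p_j\|_2=1$ for $j\in I$, and put $s=\sum_{j\in I}y_j$. All functions are defined on the open orthant $\{y>0\}$.

### 2.1 The system associated with a list of identities

An *identity* of length $n$ is a relation $g=g_1+\dots+g_n$ between positive functions. Summands with coefficient zero are always omitted.

Given a finite list of identities, introduce a positive variable $\hat g$ for every function $g$ occurring in it, and for $y_1,\dots,y_k,N$. Impose the constraints

- $\hat g_1+\dots+\hat g_n\le\hat g$, for every identity on the list;
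- $\prod_g\hat g^{\alpha_g}=c$, whenever the function $\prod_g g^{\alpha_g}$ equals a constant $c$.

The vectors $\alpha$ in the second item form a linear space, and it suffices to use a basis. We obtain a GP system of size $O(k+\text{total length})$. Every $y>0$ gives a solution $\hat g=g(y)$.

Call a solution *bad* if $\hat N<N(\hat y)$. If there are no bad solutions, then adding $\hat N\le1$ gives a representation of $S(\mathcal U)$. We shall enlarge the list until the bad solutions disappear.

For a given solution, define

$$\delta(g)=\log\frac{\hat g}{g(\hat y)},\qquad d(g)=g(\hat y)\,\delta(g).$$

By the monomial equations, these definitions extend consistently to all monomials in the listed functions.

> **Notational convention.** In numerical formulas, a function that is not an argument of $\delta$ or $d$ (or of $L$ and $\Gamma$ below) is evaluated at $\hat y$. Every identity used in a proof is added to the list. The *cost* of a step is the total length added.

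We have $\delta(y_j)=0$, and $\delta(c)=0$ for constants $c$. Moreover,

$$\delta(g^ah^b)=a\delta(g)+b\delta(h),\qquad d(gh)=g\,d(h)+h\,d(g).$$

A listed identity gives $ge^{\delta(g)}\ge\sum_ig_ie^{\delta(g_i)}$. By convexity of the exponential,

$$d(g)\ge d(g_1)+\dots+d(g_n).\tag{2}$$

In particular,

$$E:=\delta(s)\ge0 .$$

A solution is bad exactly when $\delta(N)<0$. Any inequality proved for bad solutions remains valid when the list is enlarged.

### 2.2 Controlled and tame functions

**Definition 2.1** *A positive function $g$ is* controlled, *with constant $C$, if $\delta(g)\ge-CE$ at every bad solution. A real function $h$ is $b$-*tame, *where $b>0$, if $b+h$ and $b-h$ are positive and controlled. It is* tame *if it is $b$-tame for some $b$.*

**Lemma 2.1** *A sum of $n$ controlled functions is controlled, at cost $n$, with the largest of their constants. Products and positive powers of controlled functions are controlled. Each of the following steps costs $O(1)$.*

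(i) *If $h$ is $b$-tame and $h'$ is $b'$-tame, then $h\pm h'$ is $(b+b')$-tame and $hh'$ is $bb'$-tame.*

(ii) *Let $0<g<b$, with $g\ge\gamma>0$ at all bad solutions. If $b-g$ is controlled with constant $C$, then $1/g$ is controlled with constant $Cb/\gamma$.*

(iii) *Under the same bounds on $g$, if $b^2-g^2$ is controlled with constant $C$, then $b-g$ is controlled with constant $Cb/\gamma$.*

**Proof.** The opening statements follow from (2) and the product rule. They imply (i), because

$$2(bb'\pm hh')=(b+h)(b'\pm h')+(b-h)(b'\mp h').$$

For (ii), the identity $g+(b-g)=b$ gives $g\,\delta(g)\le bCE$.

For (iii), the identity $(b+g)+(b-g)=2b$ gives $d(b+g)\le-d(b-g)$. Hence

$$d(b^2-g^2)=(b+g)\,d(b-g)+(b-g)\,d(b+g)\le2g\,d(b-g).$$

Thus $\delta(b-g)\ge\frac{b+g}{2g}\,\delta(b^2-g^2)$. ∎

The next lemma is the source of the logarithmic dependence on $\sigma$.

**Lemma 2.2** *Let $b\pm h$ be positive and controlled with constant $C$, and let $0<\gamma\le b$. At cost $O(\log(2b/\gamma))$, the function $h^2+\gamma^2$ becomes controlled with constant $C(2b/\gamma)^{O(1)}$.*

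**Proof.** We use the following theorem; see Handelman (1988). *A polynomial that is strictly positive on a cube $[-a,a]^n$ is a positive linear combination of products of the functions $a\pm x_i$.*

For $t>0$, put

$$X_t=\frac{t^2}{h^2+t^2},\qquad Y_t=\frac{th}{h^2+t^2}.$$

The point $(X_t,Y_t)$ lies on the circle $Y^2=X(1-X)$. We show, for $t=b,b/2,b/4,\dots$, that $h^2+t^2$ is controlled and that $X_t,Y_t$ are 2-tame.

For $t=b$, write $x=h/b$. The polynomials

$$1+x^2,\qquad 3-(1+x^2),\qquad 2(1+x^2)\pm1,\qquad 2(1+x^2)\pm x$$

are positive on $[-1,1]$, so the theorem makes them controlled. By Lemma 2.1(ii), $1/(1+x^2)$ is controlled too. This proves the claim for $t=b$.

For the induction step, put $Z=1-\frac34X_t$. Then

$$h^2+t^2/4=(h^2+t^2)Z,\qquad X_{t/2}=\frac{X_t}{4Z},\qquad Y_{t/2}=\frac{Y_t}{2Z}.$$

On the circle we have $Z\ge\frac14$, and the polynomials

$$Z,\qquad 2-Z,\qquad 2Z\pm X_t/4,\qquad 2Z\pm Y_t/2$$

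are positive there. After adding a large multiple of $(Y_t^2-X_t+X_t^2)^2$, each is positive on $[-2,2]^2$, with unchanged values on the circle. The theorem makes them controlled, and Lemma 2.1(ii) controls $1/Z$. The claim follows for $t/2$.

Every halving uses the same fixed polynomials. It therefore costs $O(1)$ and multiplies the constants by an absolute factor. Stop as soon as $t\le\gamma$, and add the constant $\gamma^2-t^2$. ∎

## 3 Robust counterparts that are geometric programs

**Theorem 3.1** *If $\mathcal U\subset\mathbf R^k_+$ and $\dim\Lambda\le1$, then $S(\mathcal U)$ is represented by a GP system of size $O(kl+l\log^2(2l/\sigma))$. The implied constant is absolute.*

If $I=\emptyset$, then $N$ is the maximum of two linear forms with nonnegative coefficients, and the theorem is immediate.

Otherwise, embed $\mathbf R^l$ in $\mathbf R^{l+1}$ and choose orthonormal coordinates numbered $0,\dots,l$. Axis 0 is $\Lambda$ if $\dim\Lambda=1$, and is orthogonal to $\mathbf R^l$ if $\Lambda=\{0\}$. Axis 1 is directed along a shortest segment from $\Lambda$ to $\operatorname{Conv}\{p_j:j\in I\}$. Then

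$$p_{j1}\ge\sigma\quad(j\in I),\qquad p_{ji}=0\quad(j\notin I,\ i\ge1).$$

Define

$$c_i=\sum_jp_{ji}y_j,\qquad r=\Big(\sum_{i\ge1}c_i^2\Big)^{1/2},\qquad R=(c_0^2+r^2)^{1/2},$$

$$W=R/N,\qquad u_i=c_i/R,\qquad \pi_j=y_j/R\quad(j\in I).$$

Thus $\sigma s\le r\le s$, $0<W<1$, and $u=(u_0,\dots,u_l)$ is a unit vector. We also have

$$N=A^\pm+(R\mp c_0),\qquad A^\pm=\sum_jA_j^\pm y_j,\qquad A_j^\pm=\zeta_j^0\pm p_{j0}\ge0.\tag{3}$$

For $j\in I$, the coefficients satisfy $A_j^\pm\ge1-|p_{j0}|\ge\sigma^2/2$.

The proof has three ingredients. We first make the functions above tame. We then construct an almost linear functional on tame functions, and show that it is almost nonnegative on squares. Every error is a small multiple of $WE$, while the convexity of the nominal term supplies a larger multiple of the same quantity. This is why the final representation is exact.

### 3.1 First estimates for bad solutions

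**Lemma 3.1** *At cost $O(kl+l\log(2l/\sigma))$ we can ensure the following, for a number $K$ with $1\le K\le(2l/\sigma)^{O(1)}$.*

(i) *Every bad solution satisfies*

$$E>0,\qquad r/R>\sigma^2/(2K),\qquad -2KE\le\delta(W)\le0,\qquad\delta(1-W)\ge0 .$$

(ii) *The functions $W$, $s/R$, $\pi_j$ and $u_i$ are $(8/\sigma)$-tame.*

**Proof.** Since $\delta(y_j/s)=-E$, every positive combination of the functions $y_j/s$, $j\in I$, is controlled with constant 1. So the functions $h_i=c_i/s$, $i\ge1$, are 2-tame, and $h_1\pm\sigma/\sqrt2$ are controlled. This costs $O(kl)$.

The functions $y_j/s$, $j\in I$, are 2-tame as well, because $2-y_j/s=1+\sum_{j'\in I\setminus\{j\}}y_{j'}/s$. Sharing the initial and final partial sums keeps the total cost of these identities at $O(k)$.

Next,

$$\frac{r^2}{s^2}-\frac{\sigma^2}4=\Big(h_1-\frac\sigma{\sqrt2}\Big)\Big(h_1+\frac\sigma{\sqrt2}\Big)+\frac{\sigma^2}{4l}+\sum_{i=2}^l\Big(h_i^2+\frac{\sigma^2}{4l}\Big).\tag{4}$$

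Lemma 2.2 controls this function, and hence $r^2/s^2$, at cost $O(l\log(2l/\sigma))$. Consequently $\delta(r)\ge-KE$, with $K$ as stated.

Write $A^\pm$ as $\frac12\sigma^2s$ plus a nonnegative combination of the $y_j$. This gives $d(A^\pm)\ge\frac12\sigma^2sE$. At a bad solution, (3) therefore yields

$$\delta(R\mp c_0)<-\frac{\sigma^2sE}{2(R\mp c_0)}\le0 .\tag{5}$$

Add the two inequalities and use $(R-c_0)(R+c_0)=r^2$:

$$-2KE\le2\delta(r)<-\sigma^2\frac{sR}{r^2}E\le-\sigma^2\frac RrE .$$

It follows that $E>0$, $r/R>\sigma^2/(2K)$ and $\delta(r)<0$.

The two numbers $\delta(R\mp c_0)$ are negative and have sum at least $-2KE$. So each is at least $-2KE$, and by (2) the same is true of $\delta(R)$. Hence $\delta(W)\ge-2KE$.

Since $\delta((\zeta^0)^Ty)\ge0$, the identity $N=(\zeta^0)^Ty+R$ gives $\delta(R)<0$. Also, $1-W=(\zeta^0)^Ty/N$ gives $\delta(1-W)\ge0$. The identity $W+(1-W)=1$ now gives $\delta(W)\le0$. This proves (i). It also shows that $W$ is 1-tame, and so is $u_0$, because $1\pm u_0=(R\pm c_0)/R$.

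Both $r/R$ and $s/r$ are controlled, and both are bounded away from zero at bad solutions. Furthermore,

$$4-\frac{r^2}{R^2}=2+\frac{(1+u_0)^2+(1-u_0)^2}2,\qquad \frac4{\sigma^2}-\frac{s^2}{r^2}=\frac4{\sigma^2}\,\frac{s^2}{r^2}\Big(\frac{r^2}{s^2}-\frac{\sigma^2}4\Big).$$

By (4) and Lemma 2.1(iii), $r/R$ is 2-tame and $s/r$ is $(2/\sigma)$-tame. Their product $s/R$ is $(4/\sigma)$-tame. Multiplying it by $y_j/s$ and by $h_i$ proves (ii). ∎

### 3.2 Linear relations with coefficients of both signs

Let $\tau>0$ be a small parameter, to be chosen last. For tame $f$, define

$$L(f)=\tau^{-1}d(1+\tau Wf).$$

Only finitely many $f$ will be used. The identities making them tame do not involve $\tau$. The other identities do involve $\tau$, but their total length is bounded independently of it.

In the rest of Section 3, $C$ denotes constants that depend neither on $\tau$ nor on the solution. We write $X\lesssim Y$ if

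$$X\le Y+C\tau WE$$

at every bad solution, for all sufficiently small $\tau$. We write $X\approx Y$ if this holds in both directions.

**Lemma 3.2** *Let $f,f_1,\dots,f_n$ be tame. Each use of* (i)–(iii) *costs $O(1)$. A use of* (iv) *costs a constant times the number of summands involved.*

(i) *For $|t|\le\tau$, we have $|d(1+tWf)|\le C|t|WE$. In particular, $|L(f)|\le CWE$.*

(ii) *For $|t|\le\tau$, we have $d(1+tWf)\ge tL(f)-C|t|\tau WE$.*

(iii) *If $f>0$, then $L(f)\ge d(Wf)$.*

(iv) *Let $\alpha_i$ be real numbers, and let $g$ be a possibly empty sum of positive functions with $\delta\ge0$ at bad solutions. If $W\sum_i\alpha_if_i+g$ is constant, then $\sum_i\alpha_iL(f_i)\lesssim0$. In particular, $\sum_i\alpha_if_i=0$ implies $\sum_i\alpha_iL(f_i)\approx0$.*

**Proof.** Write $\phi(t)=d(1+tWf)$, and let $f$ be $b$-tame. For $0<t<1/b$,

$$1\pm tWf=(1-tb)+tb(1-W)+tW(b\pm f).$$

Since $d(1-W)\ge0$ and $W(b\pm f)$ is controlled, $\phi(\pm t)\ge-CtWE$. The identity $(1+tWf)+(1-tWf)=2$ gives $\phi(t)+\phi(-t)\le0$. This proves (i).

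For $0<t\le\tau$, the identity

$$1\pm tWf=(1-t/\tau)+(t/\tau)(1\pm\tau Wf)$$

gives $\phi(\pm t)\ge(t/\tau)\phi(\pm\tau)$. By the product rule,

$$d(1-\tau^2W^2f^2)=(1-\tau Wf)\phi(\tau)+(1+\tau Wf)\phi(-\tau).$$

Applying (i) to $f$ and to the tame function $Wf^2$, we obtain $\phi(-\tau)\ge-\phi(\tau)-C\tau^2WE$. This proves (ii).

Statement (iii) is (2) for the sum $1+\tau Wf$.

For (iv), take $t=\tau/\max\{1,|\alpha_1|,\dots,|\alpha_n|\}$. The sum $\sum_i(1+t\alpha_iWf_i)+tg$ is constant, so $\sum_id(1+t\alpha_iWf_i)\le0$. Apply (ii) and divide by $t$. ∎

Put $\Delta=L(1)-d(W)$. By (iii), $\Delta\ge0$. By (iv), applied to $W+(1-W)=1$, we have $L(1)\lesssim0$. Therefore

$$0\le\Delta\lesssim2KWE.\tag{6}$$

### 3.3 A quadratic inequality

For tame $f$, define

$$\Gamma(f)=L(f^2)-2f\,L(f)+f^2L(1).$$

Formally, this is $L$ applied to the square $(f-f(\hat y))^2$. That square depends on $\hat y$, so we cannot put all such squares on a finite list. We bound $\Gamma$ by folding the range of $f$ instead.

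**Lemma 3.3** *Let $f$ be $b$-tame, with $b\ge1$ and $|f|\le1$ everywhere. For every integer $m\ge1$, at cost $O(m(m+\log b))$ we can ensure that*

$$\Gamma(f)\gtrsim-(2m+4)4^{-m}\Delta .$$

**Proof.** Set $\gamma=2^{-m}$ and define

$$f_0=f,\qquad w_n=\sqrt{f_n^2+\gamma^2},\qquad f_{n+1}=w_n-\gamma-2^{-n-1}\qquad(0\le n<m).$$

Since $\gamma\le w_n\le\gamma+|f_n|$, induction gives $|f_n|\le2^{-n}$.

*Step 1: tameness.* Suppose that $f_n$ is $b_n$-tame. Lemma 2.2 controls $w_n$. The function

$$(b_n^2+\gamma^2)-w_n^2=(b_n+f_n)(b_n-f_n)$$

is controlled as well. By Lemma 2.1(iii), $w_n$ is $(b_n^2+\gamma^2)^{1/2}$-tame, so $f_{n+1}$ is $(b_n+3)$-tame. Each of the $m$ stages costs $O(m+\log b)$.

*Step 2: one fold.* Put $g_\pm=w_n\pm f_n$. These functions are positive and tame, and $g_+g_-=\gamma^2$. Lemma 3.2(iv) gives $\Gamma(f_{n+1})\approx\Gamma(w_n)$ and

$$\begin{aligned}\Gamma(f_n)-\Gamma(w_n)&\approx2w_nL(w_n)-2f_nL(f_n)-2\gamma^2L(1)\\&\approx g_-L(g_+)+g_+L(g_-)-2\gamma^2L(1).\end{aligned}$$

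By Lemma 3.2(iii),

$$g_\mp L(g_\pm)\ge\gamma^2W\big(\delta(W)+\delta(g_\pm)\big).$$

The terms $\delta(g_\pm)$ cancel in the sum, because $g_+g_-$ is constant. Thus, at cost $O(1)$,

$$\Gamma(f_n)\gtrsim\Gamma(f_{n+1})-2\gamma^2\Delta.\tag{7}$$

*Step 3: the last function.* Now put $g_\pm=2\gamma\pm f_m>0$ and $h_\pm=\tau\sqrt W\,g_\pm$. For small $\tau$ we have $0<h_\pm<1$. The identities $(1+h_\pm)+(1-h_\pm)=2$ and the product rule give

$$d(1-h_\pm^2)\le-2h_\pm\,d(1+h_\pm).$$

Since $h_\pm^2=\tau^2Wg_\pm^2$, Lemma 3.2(ii) with $t=-\tau^2$ yields

$$2h_\pm\,d(1+h_\pm)\le\tau^2\big(L(g_\pm^2)+C\tau WE\big).\tag{8}$$

On the other hand,

$$(1+h_+)(1+h_-)=(1+\tau^2Wg_+g_-)+4\gamma\tau\sqrt W .$$

By (2) and Lemma 3.2(i),

$$(1+h_-)\,d(1+h_+)+(1+h_+)\,d(1+h_-)\ge2\gamma\tau\sqrt W\,\delta(W)-C\tau^2WE.$$

Multiply by $2h_+h_-/(\tau^3\sqrt W)$ and apply (8). As $h_\pm=O(\tau)$ and $|L(g_\pm^2)|\le CWE$, we obtain

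$$g_-L(g_+^2)+g_+L(g_-^2)\gtrsim4\gamma g_+g_-\,d(W).$$

By Lemma 3.2(iv), the left side is $\approx4\gamma\big(\Gamma(f_m)+g_+g_-L(1)\big)$. Hence

$$\Gamma(f_m)\gtrsim-g_+g_-\Delta\ge-4\gamma^2\Delta .$$

This step costs $O(1)$. Combining it with the $m$ inequalities (7) completes the proof. ∎

### 3.4 Proof of Theorem 3.1

Apply Lemma 3.3 to $u_0,\dots,u_l$, with $b=8/\sigma$. Since $\sum_iu_i^2=1$, we have $\sum_i\Gamma(u_i)\approx2L(1)-2\sum_iu_iL(u_i)$. In view of (6),

$$L(1)-\sum_{i=0}^lu_iL(u_i)\gtrsim-\epsilon WE,\qquad \epsilon=2K(l+1)(m+2)4^{-m}.\tag{9}$$

Dividing (3) by $N$ gives

$$W\Big(\sum_{j\in I}A_j^\pm\pi_j+1\mp u_0\Big)+\sum_{j\notin I}A_j^\pm\frac{y_j}N=1 .$$

At a bad solution $\delta(y_j/N)>0$, so Lemma 3.2(iv) applies:

$$\sum_{j\in I}A_j^\pm L(\pi_j)+L(1)\mp L(u_0)\lesssim0 .$$

Add these two inequalities with the weights $(1\pm u_0)/2$. For $i\ge1$, use also $L(u_i)\approx\sum_{j\in I}p_{ji}L(\pi_j)$. The result is

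$$\sum_{j\in I}(\zeta_j^0+p_j^Tu)L(\pi_j)+L(1)-\sum_{i=0}^lu_iL(u_i)\lesssim0.\tag{10}$$

We bound the first sum from below. For $j\in I$, both $p_j$ and $u$ are unit vectors, and $u_1>0$. So

$$\zeta_j^0+p_j^Tu\ge\tfrac12\|p_j+u\|_2^2\ge\sigma^2/2 .$$

Also $L(\pi_j)\ge d(y_j/N)>0$. Finally, by Lemmas 3.1 and 3.2,

$$\sum_{j\in I}L(\pi_j)\approx L(s/R)\ge d(s/N)\ge\frac sNE\ge\frac rRWE\ge\frac{\sigma^2}{2K}WE.$$

Together with (9) and (10), these estimates show that every bad solution satisfies

$$\Big(\frac{\sigma^4}{4K}-\epsilon\Big)WE\le C\tau WE .$$

Choose $m=O(\log(2l/\sigma))$ so that $\epsilon\le\sigma^4/(8K)$. This fixes $C$. Then choose $\tau$ sufficiently small, with $C\tau<\sigma^4/(8K)$. Since $WE>0$ at every bad solution, no bad solution exists.

Lemma 3.1 costs $O(kl+l\log(2l/\sigma))$. The linear relations of this subsection cost $O(kl)$. The $l+1$ applications of Lemma 3.3 cost $O(l\log^2(2l/\sigma))$. The size bound follows. ∎

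## 4 Limits of representability

### 4.1 Multipliers and normal cones

In logarithmic variables, the solution set of a feasible GP system is

$$T=\Big\{z\in\mathcal A:\ \sum_{i\in G}w_i(z)\le1\ \text{ for every }G\Big\},\qquad w_i=e^{\ell_i}.$$

Here $\mathcal A$ is an affine space, the $\ell_i$ are affine functions, and the sets $G$ partition the terms into constraints.

We may assume that $T$ has a strictly feasible point. Indeed, replace $\mathcal A$ by the affine hull of $T$. A constraint that is tight at a relative interior point is tight on $T$ by convexity. By analyticity it is then tight on all of $\mathcal A$, and can be deleted.

Let $\Pi$ be a coordinate projection, and let $z^*\in T$. By the Karush–Kuhn–Tucker theorem, $\nu$ is an outer normal to $\Pi T$ at $\Pi z^*$ if and only if

$$\nu^T(\Pi z^*-\Pi z)=\sum_G\lambda_G\sum_{i\in G}w_i(z^*)\big(\ell_i(z^*)-\ell_i(z)\big)\qquad\forall z\in\mathcal A\tag{11}$$

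for some $\lambda_G\ge0$ that vanish on the constraints inactive at $z^*$.

**Lemma 4.1** *Every normal cone of the closure of $\Pi T$ is polyhedral.*

**Proof.** For fixed $z^*$, the conditions on $(\nu,\lambda)$ in (11) are linear. This settles the points of $\Pi T$. To handle the closure we delete the vanishing terms, as in the classical reduction of Duffin, Peterson and Zener (1967).

Write $\ell_i'$ for the linear part of $\ell_i$. Let $V$ be the cone of directions $v$ of $\mathcal A$ with $\Pi v=0$ and all $\ell_i'(v)\le0$. Let $D$ be the set of indices $i$ for which $\ell_i'$ does not vanish on $V$. Choose $v^0\in V$ with $\ell_i'(v^0)<0$ for all $i\in D$. Deleting the terms in $D$ gives a set $T'\supset T$.

Let $v$ be a recession direction of $T'$ with $\Pi v=0$. Then $v+tv^0\in V$ for large $t$, so $\ell_i'(v)=0$ for $i\notin D$. Hence $-v$ is a recession direction too. A closed convex set has a closed linear image if every recession direction in the kernel has this property (Rockafellar 1970, Theorem 9.1). Thus $\Pi T'$ is closed.

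The strictly feasible points of $T'$ are dense in $T'$, and each enters $T$ when moved far enough along $v^0$. Therefore $\Pi T'$ is the closure of $\Pi T$. Apply (11) to $T'$. ∎

### 4.2 Ellipsoids with no representation

**Theorem 4.1** *If $\mathcal U\subset\mathbf R^k_+$ and $\dim\Lambda\ge2$, then no GP system represents $S(\mathcal U)$.*

**Proof.** Let $J=\{j:p_j\in\Lambda\}$. The vectors $p_j$, $j\in J$, generate $\Lambda$ as a cone. So there is a strictly positive $y^0\in\mathbf R^J$ with

$$\sum_{j\in J}y_j^0p_j=0,\qquad\sum_{j\in J}\zeta_j^0y_j^0=1 .$$

The function $N$ is continuous, homogeneous and nondecreasing on $\mathbf R^k_+$. Hence the projection of $\log S(\mathcal U)$ onto the coordinates $J$ has the closure

$$\Big\{x\in\mathbf R^J:\ \max_{\zeta\in\mathcal U_J}\sum_{j\in J}\zeta_je^{x_j}\le1\Big\},$$

where $\mathcal U_J$ is the corresponding projection of $\mathcal U$.

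At $x=\log y^0$, every $\zeta\in\mathcal U_J$ gives the value 1. The normal cone there is therefore generated by $\operatorname{Diag}(y^0)\,\mathcal U_J$. This set is an ellipsoid of dimension $\dim\Lambda\ge2$ in the hyperplane $\sum_j\nu_j=1$. The cone over it is not polyhedral, so Lemma 4.1 excludes a representation. ∎

### 4.3 A lower bound on the size

Let $v_1,v_2,v_3\in\mathbf R^2$ be unit vectors with sum zero. For $0<\sigma<1$, define $\mathcal U_\sigma$ by

$$\zeta^0=(1,1,1),\qquad p_j=\big(\sqrt{1-\sigma^2}\,v_j,\ \sigma\big).$$

This is a full-dimensional ellipsoid in $\mathbf R^3_+$, and its condition measure is $\sigma$.

**Theorem 4.2** *There is an absolute constant $c>0$ such that every GP system representing $S(\mathcal U_\sigma)$ has at least $c\log(1/\sigma)$ monomials in its inequality constraints.*

**Proof.** Let $m\ge1$ be the number of these monomials. In this proof, $c,C>0$ and all implied constants are absolute. Put $\rho=\sigma^{1/3}$. We may assume that $\rho\le\frac14$.

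*Step 1: a slack matrix.* For $\xi\in\mathbf R^2$ with $\|\xi\|_2\le\rho$, let $y(\xi)$ be the vector $\big((1+2v_j^T\xi)/3\big)_j$, rescaled so that $N=1$. The scaling factor is $1+O(\rho)$. Before rescaling, $P^Ty=(\sqrt{1-\sigma^2}\,\xi,\sigma)$.

Take $n=8^m+1$ equally spaced unit vectors $\theta_\alpha\in\mathbf R^2$, and set

$$o=y(0),\qquad a^\alpha=y(\rho^2\theta_\alpha),\qquad b^\beta=y(\rho\theta_\beta).$$

The supporting inequality of $\log S(\mathcal U_\sigma)$ at $\log a^\alpha$ has the slack

$$F_\alpha(y)=\sum_ja_j^\alpha\,\partial_jN(a^\alpha)\log(a^\alpha_j/y_j).$$

Let $u^\alpha$ be the unit vector along $P^Ta^\alpha$, so that $u^\alpha=(\theta_\alpha,0)+O(\rho)$. Expanding the logarithms at the points $y=y(\xi)$ gives

$$F_\alpha(y)=\|P^Ty\|_2-(u^\alpha)^TP^Ty+O(\rho^2).$$

Hence

$$F_\alpha(o)=O(\rho^2),\qquad F_\alpha(b^\beta)=\rho(1-\theta_\alpha^T\theta_\beta)+O(\rho^2).\tag{12}$$

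*Step 2: a nonnegative factorization.* Choose a solution of the system over each of these points, and write $w_i(y)$ for the values of its terms. Put $\kappa(p,q)=p\log(p/q)-p+q$. By (11), there are multipliers $\lambda_G^\alpha\ge0$ with

$$F_\alpha(y)=\sum_G\lambda_G^\alpha\Big[\sum_{i\in G}\kappa\big(w_i(a^\alpha),w_i(y)\big)+1-\sum_{i\in G}w_i(y)\Big].\tag{13}$$

Write $\log_+=\max\{\log,0\}$. For $p,q>0$,

$$\begin{gathered}(\sqrt p-\sqrt q)^2+p\log_+\frac p{2q}+p\log_+\frac q{2p}\le C\kappa(p,q),\\ \kappa(p,q)\le C\Big[(\sqrt p-\sqrt q)^2+p\log_+\frac p{8q}\Big].\end{gathered}$$

To verify these inequalities, set $p=1$. All the expressions being compared are continuous, and positive for $q\ne1$. They have order $\log(1/q)$ near 0, order $(q-1)^2$ near 1, and order $q$ near infinity.

For $t>0$, define

$$\psi(p,t,q)=(\sqrt t-\sqrt q)^2+p\log_+\frac t{4q}.$$

The preceding bounds, the triangle inequality and $\log_+(xy)\le\log_+x+\log_+y$ give

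$$\psi(p,t,q)\le C\big[\kappa(p,q)+\kappa(p,t)\big],\qquad \kappa(p,q)\le C\big[\psi(p,t,q)+\kappa(p,t)\big].\tag{14}$$

Define $H_{\alpha\beta}$ by taking $y=b^\beta$ in (13) and replacing each $\kappa$-term by $\psi\big(w_i(a^\alpha),w_i(o),w_i(b^\beta)\big)$. Then $H$ is a sum of at most $3m$ nonnegative rank-one matrices: two for each monomial and one for each constraint. By (12)–(14),

$$H_{\alpha\alpha}\le C\rho^2,\qquad H_{\alpha\beta}\le C\rho,\qquad H_{\alpha\beta}\ge c\rho/n^2-C\rho^2\quad(\alpha\ne\beta).$$

*Step 3: counting.* If $\rho$ is at least a suitable absolute multiple of $n^{-2}$, the theorem follows. Otherwise $H_{\alpha\beta}\ge3m\omega$ for all $\alpha\ne\beta$, where $\omega=c\rho/(mn^2)$.

Write each nonzero rank-one summand of $H$ as $(f_\alpha g_\beta)$, with $f,g\ge0$ and $\max_\beta g_\beta=1$. Then $f_\alpha\le C\rho$. Assign to each $\alpha$ the set of summands with $f_\alpha\ge\omega$. Since $n>2^{3m}$, two distinct indices $\alpha,\beta$ receive the same set.

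Some summand has $f_\alpha g_\beta\ge\omega$. For this summand $f_\alpha\ge\omega$, and therefore $f_\beta\ge\omega$. Also $g_\beta\ge\omega/(C\rho)$. Consequently

$$C\rho^2\ge H_{\beta\beta}\ge\frac{\omega^2}{C\rho}.$$

Thus $\rho\ge c/(m^2n^4)$. Since $n=8^m+1$ and $\sigma=\rho^3$, we conclude that $\log(1/\sigma)\le Cm$. ∎
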